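# Smooth nonlinear second-order cone complementarity problems with the uniform Cartesian P-property are UEOPL-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform Cartesian P-property guarantees global convergence of merit function and semismooth Newton methods for the second-order cone complementarity problem. We determine the computational complexity of the problems it covers. Suppose that the mappings are given by a polynomial-time program, that they and their Jacobians are Lipschitz continuous, and that the constants and the accuracy are written in binary. We prove that finding an approximate solution, or a witness against these hypotheses, is complete for the class UEOPL (unique end of potential line). The reductions preserve the promise that no such witness exists. Hardness holds in standard form for products of cones of any fixed dimension, and hence for nonlinear complementarity problems with a uniform P-function. The main step is a linear change of variables that turns a mapping with bounded Jacobian and unit leading principal minors into a P-function. The hard instances are nonlinear and exponentially ill-conditioned; the affine case is not settled.

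**Keywords:** second-order cone complementarity problem; Cartesian P-property; P-function; computational complexity; unique end of potential line

## 1. Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}\subseteq\mathbb R^n$, where $\mathcal K^{n_i}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}: x_1\ge\|x_2\|\}$. This paper concerns the cost of solving the second-order cone complementarity problem (SOCCP)

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0, \tag{1}$$

for smooth mappings $F,G:\mathbb R^n\to\mathbb R^n$. We say that (1) is in *standard form* when $G(\zeta)\equiv\zeta$. If also every $n_i=1$, it is the nonlinear complementarity problem (NCP).

Many methods for (1) minimize a merit function or apply Newton's method to an equivalent system [5,9,13]. Pan and Chen [19] proposed a least-square formulation built from the Fischer–Burmeister function and the complementarity gaps. They showed that Cartesian P-properties [7,9] exclude spurious stationary points and give bounded level sets and a global error bound. The strongest of these properties is the *jointly uniform Cartesian P-property*: for some $\rho>0$,

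$$\max_{1\le\nu\le q}\langle F_\nu(\zeta)-F_\nu(\xi),\,G_\nu(\zeta)-G_\nu(\xi)\rangle\ge\rho\|\zeta-\xi\|^2\qquad\forall\,\zeta,\xi\in\mathbb R^n. \tag{2}$$

For the NCP, (2) says that $F$ is a uniform P-function. The aim of [19] was an efficient method for the general problem (1), but its convergence theorems do not bound the total work. We ask how efficient any method can be under (2).

In standard form with one cone, (2) is strong monotonicity. The cost of the ellipsoid method then depends only logarithmically on the conditioning and the accuracy [17]; see [2] for a recent extension. A polynomial iteration bound is also available for a smoothing Newton method in symmetric cone programming [8]. For uniform P-functions, in contrast, the bounds for the Levenberg–Marquardt method in [21] are powers of the inverse accuracy. Lower bounds are known for Brouwer fixed points and for general smooth minimization [10,15,16], but they do not concern mappings that satisfy (2).

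The relevant complexity class is UEOPL, introduced by Fearnley, Gordon, Mehta and Savani [11]. It contains the P-matrix linear complementarity problem, simple stochastic games and the search for the sink of a unique sink orientation. They proved that a discrete grid problem, one-permutation discrete contraction, is complete for the class. They conjectured that the P-matrix problem and the fixed point problem for piecewise linear contractions are complete too. Contractions in the maximum norm were later shown to need only polynomially many evaluations [6].

We prove the nonlinear counterpart of the P-matrix conjecture. *For Lipschitz mappings with Lipschitz Jacobians, given by a polynomial-time program, and with constants and accuracy written in binary, the SOCCP under (2) is UEOPL-complete* (Theorems 5.1 and 5.5). Hardness holds in standard form with cones of any fixed dimension. When both mappings may be nonlinear, it holds with a single cone, where (2) is joint strong monotonicity. To our knowledge, no complementarity problem was previously known to be UEOPL-complete. The construction also shows that methods which only evaluate $F$ and $F'$ need at least $2^q-1$ evaluations on some instances whose constants have polynomially many bits (Theorem 6.1).

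Several earlier ideas enter the proof. We store an exponentially long path in a few variables by a continuous form of the pebbling technique in [3,4,11]. This gives a mapping whose Jacobian has all *leading* principal minors equal to one, a condition of the type considered by Samuelson [20]. A graded scaling, in the spirit of Fisher and Fuller [12], is then combined with a Vandermonde matrix to make *all* principal minors positive. Membership in UEOPL uses piecewise linear continuation [1].

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm, and use the same symbols for the induced matrix norms. The Jacobian of $E$ is $E'$, and $\Delta_uE(\zeta):=E(\zeta+u)-E(\zeta)$. The submatrix of $W$ with rows $\mathcal I$ and columns $\mathcal J$ is $W_{\mathcal I\mathcal J}$. The vector of ones is $\mathbf 1$.

## 2. Preliminaries

On each block, the Jordan product is $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$, with identity $(1,0)$. Let $e\in\mathbb R^n$ have the identity in every block. The spectral values of a block $x$ are $x_1\pm\|x_2\|$. Squares, square roots and inverses act on the spectral values. We use the smoothing function of [13].

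**Lemma 2.1** *Let $\mu>0$ and $s(p):=(p^2+4\mu^2e)^{1/2}$.*

(a) *The vectors $x=(s(p)+p)/2$ and $y=(s(p)-p)/2$ lie in $\operatorname{int}\mathcal K$, and $\langle x_i,y_i\rangle=\mu^2$ for every block $i$.*

(b) *Every block of $s$ is nonexpansive.*

(c) *The Jacobian $s'$ is Lipschitz continuous with constant $2/\mu$.*

*Proof* It suffices to treat one block. The spectral values show that $x,y$ are interior and that $y=\mu^2x^{-1}$. This gives (a). The mapping $x\mapsto-x^{-1}$ is the gradient of the convex barrier $-\frac12\log(x_1^2-\|x_2\|^2)$. Hence increments satisfy $\|\Delta s\|^2-\|\Delta p\|^2=4\langle\Delta x,\Delta y\rangle\le0$, which is (b).

Differentiating $s^2=p^2+4\mu^2e$ twice gives $s\circ s''[u,v]=u\circ v-s'u\circ s'v$. Multiplication by $s$ is a symmetric operator with eigenvalues at least $2\mu$, and $\|u\circ v\|\le\sqrt2\|u\|\|v\|$. Together with (b), this proves (c). ■

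A *P-matrix* is a square matrix whose principal minors are all positive. A mapping $E$ has the *Cartesian $P_0$-property* if, whenever $\zeta\ne\xi$, some block satisfies $\zeta_\nu\ne\xi_\nu$ and $\langle\zeta_\nu-\xi_\nu,E_\nu(\zeta)-E_\nu(\xi)\rangle\ge0$.

**Lemma 2.2** ([14,18]) *Let $E:\mathbb R^d\to\mathbb R^d$ be differentiable, with $E'(x)$ a P-matrix for every $x$. If $x\ne y$, then $(x_i-y_i)(E_i(x)-E_i(y))>0$ for some $i$.*

We next define the search problems. As in [11], each has proper answers and *violations*, which show that the input breaks its hypotheses. An instance without violations is *valid*. A polynomial-time reduction is *promise-preserving* if it sends valid instances to valid instances.

**Definition 2.3** An instance of P-SOCCP consists of $n_1,\dots,n_q$ in unary, positive integers $L$ and $1/\varepsilon$ in binary, and a polynomial-time program that returns rational values $F(\zeta),G(\zeta)$ at rational points. A proper answer is a rational *$\varepsilon$-solution*, that is, a point with

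$$F(\zeta)+\varepsilon e\in\mathcal K,\qquad G(\zeta)+\varepsilon e\in\mathcal K,\qquad \langle F_i(\zeta),G_i(\zeta)\rangle\le\varepsilon\quad(1\le i\le q).$$

A violation is a rational triple $(\zeta,u,v)$ at which one of the following fails:

$$\max_\nu\langle\Delta_uF_\nu(\zeta),\Delta_uG_\nu(\zeta)\rangle\ge\|u\|^2/L, \tag{3}$$

$$\|\Delta_uE(\zeta)\|\le L\|u\|,\qquad\|\Delta_u\Delta_vE(\zeta)\|\le L\|u\|\|v\|\qquad(E=F,G). \tag{4}$$

Condition (4) holds when $F,G,F',G'$ are $L$-Lipschitz. Formally, the program is a Turing machine with a unary clock parameter $k$. On an input of length $l$ it is stopped after $(kl)^c$ steps, for a fixed large constant $c$, and a malformed output is read as zero. Answers can be checked in rational arithmetic. Section 5 shows that an answer of polynomial length always exists, and we impose that bound on the length.

The class UEOPL consists of the search problems reducible to UniqueEOPL [11]. Its input consists of circuits $S,P:\{0,1\}^k\to\{0,1\}^k$ and $V:\{0,1\}^k\to\{0,\dots,2^d-1\}$ with $P(0)=0\ne S(0)$ and $V(0)=0$. A proper answer is a string $x$ with $P(S(x))\ne x$. The violations are:

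- (V1) $x$ with $S(x)\ne x$, $P(S(x))=x$ and $V(S(x))\le V(x)$;
- (V2) $x\ne0$ with $S(P(x))\ne x$;
- (V3) distinct $x,y$, neither fixed by $S$, with $V(x)=V(y)$ or $V(x)<V(y)<V(S(x))$.

It is convenient to use a total form of the sink-of-verifiable-line problem [4].

**Definition 2.4** An instance of LINE has *times* $0,\dots,N$, where $N=2^d-1$ and $d\ge2$, and *labels* $1,\dots,M$, where $M>4(d+1)$. Both are written in binary. A circuit $\mathrm{Acc}(t,\ell)$ accepts or rejects a label at a time, and a circuit $\mathrm{Next}(t,\ell)$ returns a label. A label $\ell_0$ accepted at time $0$ is given. A proper answer is a label accepted at time $N$. The violations are:

- (L1) a label $\ell$ accepted at a time $t<N$ such that $\mathrm{Next}(t,\ell)$ is rejected at time $t+1$;
- (L2) two distinct labels accepted at the same time.

A valid instance has exactly one accepted label $\ell_t$ at each time, and $\mathrm{Next}(t,\ell_t)=\ell_{t+1}$. The next lemma restates results of [11] in this notation.

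**Lemma 2.5** *LINE and UniqueEOPL are equivalent under promise-preserving reductions.*

*Proof* Given $S,P,V$, call $x$ *terminal* if it is a proper answer or satisfies (V1). Call it *regular* if $P(S(x))=x$ and $V(S(x))>V(x)$. Every other string has $S(x)=P(x)=x$. Hence $0$, and the successor of any regular string, is terminal or regular.

Accept a terminal $x$ at all times $t\ge V(x)$, and a regular $x$ when $V(x)\le t<V(S(x))$. Let $\mathrm{Next}(t,x)$ be $x$ if $x$ is accepted at time $t+1$, and $S(x)$ otherwise. Enlarge $d$ and add unused labels if necessary. Then (L1) cannot occur. A string accepted at time $N$ is terminal, and (L2) yields a terminal string or (V3).

In a valid instance, every terminal or regular $x\ne0$ is the successor of the regular string $P(x)$. By induction on $V$, all these strings lie on the path from $0$ to its first terminal string. Their time intervals are disjoint, so (L2) cannot occur either.

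Conversely, [11] gives a promise-preserving reduction to UniqueEOPL from the following problem, called UniqueForwardEOPL+1. Given $S,V$ with $S(0)\ne0$ and $V(0)=0$, find $x\ne S(x)$ with $S(S(x))=S(x)$ or $V(S(x))\ne V(x)+1$. A violation is a pair of distinct strings, neither fixed by $S$, with equal values of $V$.

Encode pairs $(t,\ell)$, $0\le t\le N+1$, as strings, with $(0,\ell_0)$ encoded as $0$. Put $V(t,\ell)=t$. Let $S(t,\ell)=(t+1,\mathrm{Next}(t,\ell))$ on accepted pairs, and let $S$ fix all other strings. A proper answer now gives a proper answer of LINE or (L1), and a violation gives (L2). ■

## 3. Properties of the operator $H$

Fix any sequence of labels $\ell_0,\dots,\ell_N$. We construct a mapping $H:\mathbb R^d\to\mathbb R^d$ whose zero reveals $\ell_N$. The variable $z_j$ is responsible for advancing $2^{j-1}$ steps along the sequence. While it is wrong, the variables below it compute its correct value. Once it is right, they are reused for the next part of the sequence.

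Let $\sigma(x)=3x^2-2x^3$ on $[0,1]$, with $\sigma=0$ to the left and $\sigma=1$ to the right. Then $|\sigma'|\le3/2$, and $\sigma'$ is $6$-Lipschitz. For $z\in\mathbb R^d$ define, in the order $j=d,\dots,1$,

$$t_j:=2^{j-1}+\sum_{i>j}b_i2^{i-1},\qquad D_j:=|z_j-8d\,\ell_{t_j}|,\qquad b_j:=\begin{cases}1&\text{if }D_j<2d,\\0&\text{otherwise.}\end{cases}$$

Note that $1\le t_j\le N$. With empty products equal to one, put

$$a_j:=\prod_{i>j}\sigma\big(|D_i-2d|-j\big),\qquad \tau_j:=8d\,\ell_{t_j}a_j,\qquad r_j:=z_j-\tau_j,$$

$$c_j:=\prod_{i<j}\sigma\big(d+2-j-|r_i|\big),\qquad H_j(z):=z_j-c_j\tau_j. \tag{5}$$

The factor $a_j$ removes the jumps of $t_j$. The factor $c_j$ hides the target $\tau_j$ until the lower equations are nearly solved. The thresholds are staggered so that

$$c_j>0\quad\Longrightarrow\quad |r_k|<d,\quad c_k=1\quad\text{and}\quad H_k=r_k\qquad\text{for all }k<j. \tag{6}$$

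Indeed, $c_j>0$ gives $|r_i|<d+2-j\le d+1-k$ for all $i,k<j$.

Set $Q:=8dM$ and $\beta:=6dQ^2$.

**Proposition 3.1** *The operator $H$ has the following properties.*

(a) *It is continuously differentiable. Every entry of $H'$ has absolute value at most $\beta$ and is $\beta^2$-Lipschitz in each variable.*

(b) *Every leading principal minor of $H'(z)$ equals one, for every $z$.*

(c) *$H(z^*)=0$, where $z_j^*:=8d\,\ell_{2^d-2^{j-1}}$. In particular, $z_1^*=8d\,\ell_N$.*

*Proof* (a) The function $\tau_j$ depends only on $z_{j+1},\dots,z_d$. Suppose first that $D_i=2d$ at the given point for some $i>j$, and take the largest such $i$. Then $t_i$ is locally constant, so $D_i$ is continuous nearby and $\tau_j$ vanishes in a neighbourhood.

Otherwise $t_j,\dots,t_d$ are locally constant. Then $\tau_j$ is locally a constant, at most $Q$, times a product of functions of separate variables. Each factor is constant near the points where its absolute values are not differentiable.

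Thus $\tau_j$ is $C^1$ and $0\le\tau_j\le Q$. Its partial derivatives are bounded by $2Q$ and are $6Q$-Lipschitz in each variable. The same derivative bounds hold for $r_j$.

Each factor of $c_j$ is constant near $r_i=0$, so $c_j$ is a $C^1$ function of $r_1,\dots,r_{j-1}$. By the chain rule, its partial derivatives in $z$ are bounded by $3dQ$ and are $33d^2Q^2$-Lipschitz in each variable. The corresponding bounds for $H_j$ are $1+2Q+3dQ^2\le\beta$ and $51d^2Q^3\le\beta^2$.

(b) In terms of differentials,

$$\mathrm dH_j=(\mathrm dz_j-c_j\,\mathrm d\tau_j)-\tau_j\,\mathrm dc_j .$$

Where $c_j=0$, we have $\mathrm dc_j=0$ because $c_j\ge0$. Where $c_j>0$, (6) holds in a neighbourhood, so $\mathrm dc_j$ is a linear combination of $\mathrm dH_1,\dots,\mathrm dH_{j-1}$. Hence adding multiples of earlier rows to later rows turns $H'$ into the matrix with rows $\mathrm dz_j-c_j\,\mathrm d\tau_j$. This matrix is upper triangular with unit diagonal, and the row operations preserve leading principal minors.

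(c) At $z^*$, descending induction gives $t_j=2^d-2^{j-1}$, $D_j=0$ and $b_j=1$. Hence $a_j=1$, $r_j=0$ and $c_j=1$ for all $j$. ■

Although $H$ depends on exponentially many labels, it can be evaluated with very few calls to Acc and Next.

**Algorithm 3.2** (*evaluation of $H$ at $z$*)

(S.1) For $j=d,\dots,1$, compute $t_j$ and call $\mathrm{Acc}(t_j,\ell)$, where $\ell$ is a label nearest to $z_j/(8d)$. If it is accepted, *mark* $j$, set $\ell_{t_j}:=\ell$, and compute $D_j,b_j$. Otherwise set $b_j:=0$ and use $4d$ in place of $D_j$. Then compute $a_1,\dots,a_d$.

(S.2) If some index is unmarked, let $j$ be the least one. If $t_j-1$ is zero or equals $t_i$ for a marked $i$, set $\ell_{t_j}:=\mathrm{Next}(t_j-1,\ell_{t_j-1})$.

(S.3) For $j=1,\dots,d$, compute $c_j$. If $c_j=0$, set $H_k:=z_k$ for all $k\ge j$ and stop. Otherwise compute $\tau_j,r_j,H_j$, where no label is needed if $a_j=0$. If a needed label is unavailable, return zero.

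**Proposition 3.3** *Suppose that the replies of* Acc *and* Next *agree with the sequence $\ell_0,\dots,\ell_N$. Then Algorithm 3.2 returns $H(z)$, and the same replies determine $H'(z)$. If $|z-z^*|\le1$, a label is accepted at time $N$ in* (S.1).

*Proof* If $D_j<4d$, then $\ell_{t_j}$ is the unique label nearest to $z_j/(8d)$, so $j$ is marked. For an unmarked index we therefore have $D_j\ge4d$ and $b_j=0$, and all factors involving $D_j$ equal one. Thus (S.1) computes every $t_j$ and $a_j$ correctly. By (6), $c_j=0$ implies $c_k=0$ for $k>j$, which justifies the stopping rule in (S.3).

It remains to show that $\ell_{t_j}$ is available when $j$ is unmarked, $a_j>0$ and $c_j>0$. If $j=1$, then $t_1-1$ is zero or equals $t_i$ for the least $i>1$ with $b_i=1$. Such an $i$ is marked, so (S.2) applies.

Let $j>1$. We have $|D_i-2d|>j$ for $i>j$ because $a_j>0$, and $|D_j-2d|\ge2d$. We claim that $a_k=1$ and $D_k<d$ for $k=j-1,\dots,1$. If the claim holds for the indices strictly between $k$ and $j$, then $|D_i-2d|\ge k+1$ for every $i>k$. Hence $a_k=1$, and $D_k=|r_k|<d$ by (6). This proves the claim.

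So $j$ is the least unmarked index, $b_1=\dots=b_{j-1}=1$ and $b_j=0$. It follows that $t_1=t_j-1$, and (S.2) again supplies the label.

For the Jacobian, recall that the nonnegative functions $c_j$ and $\tau_j$ have zero gradient wherever they vanish. Where $a_j>0$, the times $t_j,\dots,t_d$ and the factors belonging to unmarked indices are locally constant. So (5) can be differentiated using only the labels already obtained.

Finally, if $|z-z^*|\le1$, descending induction gives $t_j=2^d-2^{j-1}$ and $D_j\le1$. Thus the index $1$ is marked, with $t_1=N$. ■

On rational input the algorithm runs in polynomial time, since it evaluates polynomials of degree $O(d^2)$.

## 4. Properties of the mapping $F$

We now pass from leading principal minors to all principal minors. Let $B$ be the $d\times d$ Vandermonde matrix with entries $B_{jk}=k^{j-1}$, and set

$$C:=(d!)^3d^{2d^2}\beta^d,\qquad \Lambda:=8^dC,\qquad A:=\operatorname{diag}(\Lambda^d,\dots,\Lambda^2,\Lambda)\,B .$$

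The point of the next lemma is that one matrix $A$ works for every $W$.

**Lemma 4.1** *Let $W\in\mathbb R^{d\times d}$ have entries of absolute value at most $\beta$ and all leading principal minors equal to one. Then $A^{\mathrm T}WA-I$ is a P-matrix.*

*Proof* Put $X=A^{\mathrm T}WA$, $w(\mathcal J)=\sum_{j\in\mathcal J}(d+1-j)$ and $w_k=w(\{1,\dots,k\})$. For an index set $\mathcal I$ of size $k\ge1$, the Cauchy–Binet formula gives

$$\det X_{\mathcal I\mathcal I}=\sum_{\mathcal J,\mathcal J'}\Lambda^{w(\mathcal J)+w(\mathcal J')}\det B_{\mathcal J\mathcal I}\,\det W_{\mathcal J\mathcal J'}\,\det B_{\mathcal J'\mathcal I},$$

where $\mathcal J,\mathcal J'$ range over the sets of size $k$. There are at most $4^d$ terms, and each product of three determinants is at most $C$ in absolute value.

The highest power $\Lambda^{2w_k}$ occurs only for $\mathcal J=\mathcal J'=\{1,\dots,k\}$. Its coefficient is the square of a Vandermonde determinant with distinct integer nodes, so it is at least one. Since $4^dC/\Lambda\le1/4$,

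$$\tfrac34\Lambda^{2w_k}\le\det X_{\mathcal I\mathcal I}\le2C\Lambda^{2w_k}.$$

These bounds also hold for the empty minor. Expand $\det(X_{\mathcal I\mathcal I}-I)$ in principal minors of $X$. As $w_l\le w_k-1$ for $l<k$,

$$\det(X_{\mathcal I\mathcal I}-I)\ge\Lambda^{2w_k}\big(\tfrac34-2^{d+1}C\Lambda^{-2}\big)>0.\qquad\blacksquare$$

**Lemma 4.2** *Let $E$ have the Cartesian $P_0$-property and Lipschitz constant $\lambda\ge1$. Then $F(\zeta)=E(\zeta)+\zeta$ and $G(\zeta)=\zeta$ satisfy (2) with $\rho=(2q\lambda)^{-2q-1}$.*

*Proof* Fix $\zeta$ and $u\ne0$. Put $a=\max_i\|u_i\|$ and $\theta=1/(2q\lambda)$. One block norm equals $a$, so one of the $q$ intervals $(a\theta^{k+1},a\theta^k]$, $1\le k\le q$, contains no block norm. Fix this $k$, and obtain $\bar u$ from $u$ by setting to zero the blocks of norm at most $a\theta^{k+1}$.

Some $\nu$ satisfies $\bar u_\nu\ne0$ and $\langle\bar u_\nu,\Delta_{\bar u}E_\nu(\zeta)\rangle\ge0$. For this block, $\bar u_\nu=u_\nu$ and $\|u_\nu\|>a\theta^k$. Also $\lambda\|u-\bar u\|\le\lambda qa\theta^{k+1}\le\|u_\nu\|/2$. Therefore

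$$\langle u_\nu,\Delta_uF_\nu(\zeta)\rangle\ge\tfrac12\|u_\nu\|^2\ge\tfrac12a^2\theta^{2q}\ge\theta^{2q+1}\|u\|^2.\qquad\blacksquare$$

Take $q=d$ cones of arbitrary dimensions. Write $\zeta_i=(\zeta_{i1},\zeta_{i2})$ and $\zeta^\flat=(\zeta_{11},\dots,\zeta_{d1})$. Define

$$z(\zeta):=A(\zeta^\flat-\mathbf 1),\qquad F_i(\zeta):=\big([A^{\mathrm T}H(z(\zeta))]_i,\ \zeta_{i2}\big),\qquad G(\zeta):=\zeta. \tag{7}$$

Set

$$\alpha:=(d\Lambda)^d,\qquad\lambda:=d^2\beta^2\alpha^3,\qquad L:=(2d\lambda)^{2d+1},\qquad\varepsilon:=1/(3L^3). \tag{8}$$

These constants do not depend on the sequence of labels, and they have $O(d^4\log d+d^3\log M)$ bits.

**Proposition 4.3** *For every sequence of labels, the mappings (7) have the following properties.*

(a) *$F$ and $F'$ are $L$-Lipschitz, and (3) and (4) hold everywhere.*

(b) *The SOCCP has a unique solution $\zeta^*$. It satisfies $\zeta^*\in\operatorname{int}\mathcal K$, $F(\zeta^*)=0$ and $|\zeta^*|<2$.*

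(c) *Every $\varepsilon$-solution is within Euclidean distance $1/L$ of $\zeta^*$. Every point $\zeta$ within this distance satisfies $|z(\zeta)-z^*|\le1$.*

*Proof* (a) Let $E(\zeta)=F(\zeta)-\zeta$. Since $\|A\|\le\alpha$, Proposition 3.1(a) shows that $E,F,F'$ are $\lambda$-Lipschitz. This gives (4).

The second components of the blocks of $E$ vanish. The first components form a mapping of $\zeta^\flat$ with Jacobian $A^{\mathrm T}H'A-I$. This is a P-matrix everywhere, by Proposition 3.1 and Lemma 4.1. If $\zeta^\flat\ne\xi^\flat$, Lemma 2.2 supplies the block required by the Cartesian $P_0$-property of $E$. Otherwise $E(\zeta)=E(\xi)$, and any differing block will do. Lemma 4.2 now gives (3).

(b) Cramer's rule and $\det B\ge1$ give $|A^{-1}z^*|\le d\cdot d!\,d^{d^2}Q/\Lambda<1$. Let $\zeta_i^*=(1+[A^{-1}z^*]_i,0)$. The stated properties follow from Proposition 3.1(c). Two solutions have $\langle\Delta F_\nu,\Delta G_\nu\rangle\le0$ in every block, so (3) gives uniqueness.

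(c) At an $\varepsilon$-solution, the first entry of each $F_\nu(\zeta)$ is at least $-\varepsilon$. Hence, for some $\nu$,

$$\|\zeta-\zeta^*\|^2/L\le\langle F_\nu(\zeta),\zeta_\nu\rangle-\langle F_\nu(\zeta),\zeta_\nu^*\rangle\le3\varepsilon=L^{-3}.$$

The last assertion follows from $\|A\|\le L$. ■

## 5. Reductions and completeness

We begin with hardness.

**Theorem 5.1** *P-SOCCP is UEOPL-hard under promise-preserving reductions in each of the following cases:*

(a) *$G(\zeta)\equiv\zeta$ and all cones have the same fixed dimension, which may be any positive integer;*

(b) *there is one cone, of unrestricted dimension, and $F=G$.*

*Proof* (a) By Lemma 2.5, it suffices to reduce from LINE. Use the constants (8) and the program that computes (7) through Algorithm 3.2 with the given circuits. This takes polynomial time. By Propositions 3.3 and 4.3, a valid instance is sent to a valid instance.

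Now let the LINE instance be arbitrary, and suppose that we are given an $\varepsilon$-solution or a violating triple. Run the program at the at most four points involved. After each call to Next, also test whether its output is accepted at the following time. Record all replies, together with the accepted pair $(0,\ell_0)$. There are at most $4(d+1)$ calls to Acc. If the record exhibits (L1) or (L2), return that violation.

Otherwise, complete the record to a sequence of labels. At a time with a recorded accepted label, use that label. At every other time use a label never submitted to Acc, which exists since $M>4(d+1)$. All recorded replies agree with this sequence. Hence the computed values are those of the mapping (7) built from it.

That mapping has no violating triple, so the given answer is an $\varepsilon$-solution. By Propositions 4.3(c) and 3.3, the record contains a label accepted at time $N$. Return this label. The completed sequence is used only in the analysis.

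(b) Take the mapping $F$ in (7) with all $n_i=1$, and use it for both mappings on the single cone $\mathcal K^d$. Proposition 4.3(a) gives $\|\Delta_uF\|\ge\|u\|/L$. Hence (3) and (4) hold with $L^2$ in place of $L$. An $L^{-4}$-solution satisfies $\|F(\zeta)\|\le L^{-2}$, and so $\|\zeta-\zeta^*\|\le1/L$. The argument in (a) now applies. ■

For membership, we need a path of points that are unique and can be verified exactly. Approximate solutions are not unique, so we use exact solutions of an interpolated equation.

Fix any instance of P-SOCCP. From now on $L,\varepsilon$ are its parameters. With $s$ as in Lemma 2.1, put

$$\mu:=\varepsilon/2,\qquad \kappa:=6nL^2/\mu,\qquad T:=\tfrac12\big(F+G-s(F-G)\big).$$

The vectors $x,y$ of Lemma 2.1 corresponding to $p=F-G$ are $F-T$ and $G-T$.

**Lemma 5.2** *If neither $(\zeta,u,v)$ nor $(\zeta,v,u)$ is a violation, then*

$$|u|/\kappa\le|\Delta_uT(\zeta)|\le\kappa|u|,\qquad|\Delta_u\Delta_vT(\zeta)|\le\kappa|u||v| .$$

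*Proof* Since $s$ is nonexpansive, $\|\Delta_uT\|\le2L\|u\|$. For the block supplied by (3), Lemma 2.1(b) gives

$$0\ge\langle\Delta_u(F-T)_\nu,\Delta_u(G-T)_\nu\rangle\ge\|u\|^2/L-2L\|u\|\|\Delta_uT\|.$$

Thus $\|u\|\le2L^2\|\Delta_uT\|$. For $p=F-G$, parts (b) and (c) of Lemma 2.1 give

$$\|\Delta_u\Delta_v[s(p)]\|\le\|\Delta_u\Delta_vp\|+(2/\mu)\|\Delta_up\|\|\Delta_vp\|.$$

Hence $\|\Delta_u\Delta_vT\|\le(6L^2/\mu)\|u\|\|v\|$. Passing to the maximum norm costs a factor of at most $n$. ■

Compute an integer $R$ of polynomial length with $R\ge\kappa(|T(0)|+2)$ and $R\ge\|F(0)\|+\|G(0)\|$. Set

$$\varrho:=\frac1{100n\kappa^2},\qquad\delta:=\frac{\varrho}{100\kappa^2R}.$$

At each point of $\delta\mathbb Z^n$, approximate $T$ within $\delta^2$ by a vector in $\delta^2\mathbb Z^n$, using a fixed deterministic procedure. Let $\widehat T$ interpolate these values linearly on the standard triangulation of the grid. The vertices of each simplex are obtained from a grid point by increasing the coordinates by $\delta$, one at a time, in some order. The continuous mapping $\widehat T$ can be evaluated exactly at rational points in polynomial time.

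**Lemma 5.3** *Let $\bar\zeta,\zeta,\xi$ be rational, and let $J$ be the Jacobian of $\widehat T$ on a simplex containing $\bar\zeta$. If one of the following statements fails, a violation can be computed in polynomial time.*

(a) *$|\widehat T(\zeta)-T(\zeta)|\le2\kappa\delta$.*

(b) *If $|\zeta-\bar\zeta|\le\varrho$ and $|\xi-\bar\zeta|\le\varrho$, then $|\widehat T(\zeta)-\widehat T(\xi)-J(\zeta-\xi)|\le|\zeta-\xi|/(25\kappa)$.*

(c) *$J$ is invertible and $|J^{-1}|\le2\kappa$.*

(d) *If $\widehat T(\zeta)=\widehat T(\bar\zeta)$, then $\zeta=\bar\zeta$.*

*Proof* We apply Lemma 5.2 only at polynomially many explicit rational triples, each of which can be tested for a violation.

(a) Compare $\zeta$ with the vertices of its simplex. The error is at most $\kappa\delta+\delta^2$.

(b) On any simplex, a column of the Jacobian is a forward difference quotient of the rounded values at a vertex. Consider two simplices that meet the cube of radius $\varrho$ about $\bar\zeta$. Their vertices are within $3\varrho$ of each other, so corresponding columns differ by at most $3\kappa\varrho+4\delta\le4\kappa\varrho$. The Jacobians therefore differ by at most $4n\kappa\varrho=1/(25\kappa)$. This proves (b) for a segment contained in one simplex.

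If (b) fails for a general segment, it fails for one of its halves. Repeated bisection gives a failing segment of length at most $\delta$. The hyperplanes $\zeta_i\in\delta\mathbb Z$ and $\zeta_i-\zeta_j\in\delta\mathbb Z$, in scalar coordinates, cut it into $O(n^2)$ pieces. Each piece lies in a simplex, and (b) fails on one of them.

(c) If (c) fails, linear algebra yields a rational $u$ with $|u|=\varrho$ and $|Ju|<\varrho/(2\kappa)$. But Lemma 5.2, (a) and (b), applied to $\bar\zeta$ and $\bar\zeta+u$, give

$$|Ju|\ge\frac\varrho\kappa-4\kappa\delta-\frac{\varrho}{25\kappa}>\frac{\varrho}{2\kappa}.$$

(d) Lemma 5.2 and (a) give $|\zeta-\bar\zeta|\le4\kappa^2\delta\le\varrho$. Parts (b) and (c) then give $|\zeta-\bar\zeta|\le\frac2{25}|\zeta-\bar\zeta|$. ■

Take the least $N=2^d-1\ge4R/\varrho$, and put $h_t:=(1-t/N)\widehat T(0)$. Then $|h_{t+1}-h_t|\le\varrho/(4\kappa)$.

Let $\Sigma$ be any simplex meeting $\{|\zeta|\le R+1\}$. The distance from $h_t$ to $\widehat T(\Sigma)$ in the maximum norm is the value of a linear program whose data have uniformly polynomial length. Hence there is a polynomially bounded integer $m$ with the following two properties. This distance is either zero or greater than $2^{-m}$. When it is zero, linear programming finds a preimage of $h_t$ in $\Sigma$ of length at most $m$.

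**Algorithm 5.4** (*successor of $\bar\zeta$ at time $t$*)

(S.1) Let $J$ be the Jacobian of $\widehat T$ on a simplex containing $\zeta^0:=\bar\zeta$.

(S.2) For $k=0,\dots,m-1$, compute $\zeta^{k+1}:=\zeta^k-J^{-1}(\widehat T(\zeta^k)-h_{t+1})$.

(S.3) Solve $\widehat T(\zeta)=h_{t+1}$ by linear programming on a simplex containing $\zeta^m$, and return the solution.

If a step is impossible, or if some $|\zeta^k-\bar\zeta|$ exceeds $\varrho$, return zero. Each iteration applies an affine mapping with coefficients of uniformly polynomial length, so exact arithmetic takes polynomial time.

**Theorem 5.5** *P-SOCCP has a promise-preserving reduction to UniqueEOPL. Consequently, P-SOCCP and both special cases in Theorem 5.1 are UEOPL-complete.*

*Proof* We reduce to LINE. The labels are canonical encodings of rational vectors of length at most $m$, together with unused labels if necessary. Accept $\zeta$ at time $t$ if $|\zeta|\le R$ and $\widehat T(\zeta)=h_t$. The zero vector is accepted at time $0$. Let Next be Algorithm 5.4.

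A violation (L2) yields a violation of P-SOCCP by Lemma 5.3(d). In the two remaining cases, we test every use of (4) and of Lemmas 5.2 and 5.3, and return a violation if one is found. Assume that none is found.

Suppose that $\bar\zeta$ is accepted at a time $t<N$, and put $\eta_k=|\widehat T(\zeta^k)-h_{t+1}|$. By induction, Lemma 5.3(b) and (c) give

$$|\zeta^{k+1}-\zeta^k|\le2\kappa\eta_k,\qquad|\zeta^{k+1}-\bar\zeta|\le4\kappa\eta_0\le\varrho,\qquad\eta_{k+1}\le\tfrac2{25}\eta_k .$$

Thus $\eta_m\le2^{-m}$, and (S.3) returns an exact solution $\zeta$ of length at most $m$. Moreover,

$$|\zeta|\le\kappa|T(\zeta)-T(0)|\le\kappa\big(|\widehat T(0)|+4\kappa\delta\big)\le R .$$

So $\zeta$ is accepted at time $t+1$. Hence any violation (L1) also yields a violation of P-SOCCP. In particular, the reduction preserves validity.

Finally, suppose that $\zeta$ is accepted at time $N$. Then $\widehat T(\zeta)=0$, so $\|T(\zeta)\|\le2n\kappa\delta$. By (4), $\|F(\zeta)\|+\|G(\zeta)\|\le3nLR$. The choice of $\delta$ gives, at $\zeta$,

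$$\|T\|\le\mu,\qquad\|T\|(\|F\|+\|G\|)\le\mu .$$

The first inequality implies $T+\varepsilon e\in\mathcal K$. Since $F-T$ and $G-T$ lie in $\mathcal K$, so do $F+\varepsilon e$ and $G+\varepsilon e$. By Lemma 2.1(a),

$$\langle F_i,G_i\rangle=\mu^2+\langle T_i,F_i+G_i\rangle-\|T_i\|^2\le\mu^2+\mu\le\varepsilon .$$

Thus $\zeta$ is an $\varepsilon$-solution. Lemma 2.5 and Theorem 5.1 complete the proof. ■

Hardness does not come from the search for violations. A polynomial-time method for valid instances alone would solve every valid instance of LINE, that is, the sink-of-verifiable-line problem. This is impossible under the cryptographic assumptions of [4], which include subexponentially secure indistinguishability obfuscation.

The binary encoding is essential. In Theorem 5.5, $N$ can be taken polynomial in $n$, $L$, $1/\varepsilon$ and $\|F(0)\|+\|G(0)\|$. If these numbers are polynomially bounded, following the line solves the problem in polynomial time.

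## 6. A lower bound for numerical methods

For methods that use only values and Jacobians, no complexity assumption is needed.

**Theorem 6.1** *Let $\mathcal K$ be any product of $q\ge2$ second-order cones. There are integers $L$ and $1/\varepsilon$, with $O(q^4\log q)$ bits, and a finite family of standard-form problems satisfying (3), (4) and Proposition 4.3(b), with the following property. Every randomized algorithm that accesses $F$ only through at most $2^q-2$ evaluations of $(F,F')$ has, on some member of the family, probability at most $2^{-q}$ of returning an $\varepsilon$-solution.*

*Proof* Use (7) and (8) with $d=q$ and $M=8^d$. Set $\ell_0=1$, and choose $\ell_1,\dots,\ell_N$ independently and uniformly. Append one evaluation at the output point, so that there are at most $N$ evaluations. Simulate them as in Proposition 3.3.

Consider a modified simulation in which, during the $k$th evaluation, Acc rejects every query with time at least $k$. Then Next reveals no label beyond $\ell_k$ in that evaluation. Its queries to Acc are therefore determined by $\ell_0,\dots,\ell_{k-1}$ and the random choices of the algorithm. Each query with time at least $k$ names the correct label with probability $1/M$.

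The two simulations consequently differ with probability at most $dN/M\le2^{-d}$. If they agree, no label is accepted at time $N$. By Propositions 3.3 and 4.3(c), the output is then not an $\varepsilon$-solution. Averaging over the labels gives the required member of the family. ■

These problems have a unique, strictly complementary solution at which $F'$ is nonsingular. They satisfy the hypotheses for stationarity, bounded level sets and quadratic convergence in [19, Propositions 4.2(b) and 4.5(b), Theorem 5.3]. The Levenberg–Marquardt method of [19] nevertheless needs exponentially many evaluations on some of them.

## 7. Conclusion

We have shown that the smooth SOCCP with the jointly uniform Cartesian P-property is UEOPL-complete when its constants and accuracy are written in binary. This holds already for the NCP with a uniform P-function. In standard form, the Cartesian P-property therefore gives the convergence guarantees of strong monotonicity without its polynomial bound on the number of evaluations.

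Two questions remain. Our mappings are nonlinear, so the conjecture of [11] on the P-matrix linear complementarity problem is not decided here. Also, Lemma 4.1 uses exponentially separated scales. We do not know whether Lipschitz problems with only the Cartesian $P_0$-property, on bounded sets, can be solved with a number of evaluations polynomial in both the dimension and the inverse accuracy.
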